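\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of No-Rejection Learning\\ for Regression with Rejection is $5/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

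\begin{document}
\maketitle

\begin{abstract}
In regression with rejection, a \textit{regressor} predicts the target and a \textit{rejector} may defer the sample to a human at a cost $c$. No-rejection learning fits the regressor first, with no reference to the cost or the rejector. Li, Liu, Sun and Wang showed that least squares does this consistently when the regressor class contains the conditional mean. This paper determines what no-rejection learning can guarantee when nothing is assumed about the distribution. For every class of pseudo-dimension $d$, we learn one regressor whose loss, under its best rejector, is at most $5/3$ times the loss of the best pair formed by a member of the class and an arbitrary measurable rejector, plus $O(c\sqrt{d\log n/n})$. The bound holds for all costs in $[2^{-n},2^n]$ at once and needs no realizability, boundedness or moment condition. We then show that the factor $5/3$ is optimal and that the additive term is optimal up to $\sqrt{\log n}$. By contrast, a no-rejection learner confined to the class can fail to have any finite factor, and even joint learning with a known cost cannot have a factor below $3/2$. Lastly, we show that the same regressor serves every rejection budget.
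\end{abstract}

\section{Introduction}

A prediction system that works alongside people does not have to answer every query. It can pass the hard ones to a human and pay a cost for each. Regression with rejection models such a system by two functions, a regressor and a rejector. They can be trained together, so that the regressor concentrates on the samples it will keep. They can also be trained in turn, so that the regressor is fitted to all the data before any rejection is considered. \citet{li2024} call the second strategy \textit{no-rejection learning}. It is the only strategy available when one regressor must serve many users, each with their own cost and their own way of spotting hard cases.

The basic question is how much this strategy loses. \citet{li2024} prove that it loses nothing in the limit under \textit{weak realizability}, that is, when the regressor class $\cF$ contains the conditional mean. Without this condition, their bound charges the regressor for its distance to the conditional mean over the whole feature space. This includes the region that will be rejected, so the bound can be vacuous even when some member of $\cF$ is perfect on $99\%$ of the samples. Yet a class that fits only part of the data is a main reason to have a rejector.

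The same paper supplies a natural benchmark for this case. Its \textit{truncated loss} is the loss of a regressor paired with the best of all measurable rejectors. The smallest truncated loss in $\cF$ is therefore the most that joint learning over $\cF$ could achieve, with unlimited data and any rejector class. We ask how close a no-rejection learner can come to this benchmark from a finite sample. The answer is a universal constant factor, and we find its exact value.

\subsection{Our Contribution}

Our main result is that the factor is $5/3$. For every class of finite pseudo-dimension, one regressor attains this factor on every distribution and for all costs simultaneously (Theorem~\ref{thm:upper}), and the regressor can be taken deterministic (Theorem~\ref{thm:det}). No learner that ignores the cost does better, even for a class of three constants, and a learner that knows the cost cannot go below $3/2$ (Theorem~\ref{thm:lower}). In the worst case, then, knowing the cost improves the factor by a ratio of at most $10/9$. Least squares does not have such a guarantee, and neither does the minimization of any other loss over $\cF$ (Proposition~\ref{prop:fail}).

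The proof has two new parts. The first is a sharp inequality for a prediction drawn from the central quantiles of a distribution, which is good for all subpopulations at once (Proposition~\ref{prop:rule}). The second is a bounded surrogate in which the rejector does not appear (Proposition~\ref{prop:surrogate}). It is the reason that the complexity of the rejector does not enter the sample size. We also treat the learning of the rejector, and we transfer the guarantee from fixed costs to fixed budgets, a connection that \citet{li2024} list for future research. The results are statistical: our algorithm handles $n^{O(d)}$ candidates and is not efficient for large $d$.

\subsection{Related Literature}

\textbf{Regression with Rejection}. \citet{zaoui2020} identify the Bayes rule and study plug-in estimators. \citet{geifman2019} train the two functions jointly, and \citet{cheng2023} give a surrogate loss for joint training. The closest work is \citet{li2024}, from which we take the no-rejection strategy and the truncated loss. \citet{vasilyev2026} develop its calibration step. \citet{mao2024} prove two-stage bounds for bounded losses. These contain the minimizability gap of the regression class, which again measures misfit on the whole feature space. None of these results compares a no-rejection regressor with the best truncated loss in a misspecified class up to a constant factor.

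\textbf{One Predictor for Many Tasks}. Omnipredictors \citep{gopalan2022} and multi-group learners \citep{rothblum2021,tosh2022,sun2026} serve many objectives at once. Suppose a rejector class $\cG$ is fixed before training and the loss is bounded. Taking the acceptance regions as groups then gives factor $1$, at a sample size that grows with the complexity of $\cG$. Our benchmark allows all measurable rejectors, and factor $1$ becomes impossible. Our algorithm uses a standard template from this literature, namely exponential weights over objectives with a minimax problem in each round \citep{lee2022}. Derandomization in this area is studied by \citet{noarov2026}, and Theorem~\ref{thm:det} is in the spirit of their work.

\textbf{Optimal Approximation Factors}. \citet{bousquet2019} find the optimal factor for density estimation and show that leaving the class helps. \citet{blanc2026} obtains optimal constants for classification under adversarial noise by using randomized hypotheses. Randomizing between data points and their averages is a familiar device in facility location \citep{procaccia2013,feldman2013}, where the obstacle is strategic reporting. Here the obstacle is an unknown subpopulation. Our lower bounds hide that subpopulation in a large feature space, as is usual in distribution-free inference \citep{barber2020}.

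\section{Problem Setup}
\label{sec:setup}

The data are independent copies of $(X,Y)\sim\cP$, where $X\in\cX$ and $Y\in\R$. We take $\cX$ to be a Borel subset of a Euclidean space. A regressor is a function $f:\cX\to\R$. A rejector is a function $r:\cX\to\{0,1\}$, and $r(x)=0$ means that the sample is deferred. For a cost $c>0$, the loss of the pair is
\[
L_c(f,r)\coloneqq\E\big[r(X)(Y-f(X))^2+(1-r(X))\,c\big].
\]
Write $R(f,x)\coloneqq\E[(Y-f(X))^2\mid X=x]\in[0,\infty]$ for the conditional risk. Minimizing pointwise over $r$ gives the truncated loss of \citet{li2024} and our benchmark:
\[
\tilde L_c(f)\coloneqq\E[R(f,X)\wedge c]=\min_{r\text{ measurable}}L_c(f,r),
\qquad
\OPT_c\coloneqq\inf_{f\in\cF}\tilde L_c(f).
\]
A \textit{randomized} regressor $f(x,\omega)$ also depends on a seed $\omega$ that is independent of $(X,Y)$. Its rejector sees the seed, so the definitions above apply with $(x,\omega)$ as the feature.

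\begin{definition}[Factor of a learner]
\label{def:factor}
A \textit{no-rejection learner} maps $n$ samples to a possibly randomized regressor $\hat f_n$. It knows $\cF$, but it is given neither a cost nor a rejector. It has \textit{factor} $\alpha$ for $\cF$ if, for every $c>0$,
\[
\limsup_{n\to\infty}\ \sup_{\cP}\ \big(\E\,\tilde L_c(\hat f_n)-\alpha\,\OPT_c\big)\le 0 .
\]
\end{definition}

Factor $1$ is distribution-free consistency with respect to $\cF$. The supremum over $\cP$ matters. It requires a sample size that depends on $\cF$ and not on the complexity of the true conditional law.

We measure $\cF$ by its pseudo-dimension, which is the VC dimension of the sets $\{(x,t):t<f(x)\}$, $f\in\cF$. It is finite for linear models and for ReLU networks of a fixed architecture, with no bound on the weights. We adopt the usual measurability conventions of VC theory. The letter $C$ denotes universal constants.

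\section{From Least Squares to Central Quantiles}
\label{sec:rule}

In this section, we first explain why the usual ways of fitting a regressor cannot have a finite factor. We then solve the problem for a single label distribution, which is where the number $5/3$ arises.

\subsection{Challenge of Learning without the Rejector}

\begin{proposition}
\label{prop:fail}
A no-rejection learner has no finite factor in either of the following cases.
\begin{itemize}
\item[(a)] $\cF=\{x\mapsto\theta x:\theta\in\R\}$ on $\cX=\R$, and the learner outputs a member of $\cF$, possibly chosen at random.
\item[(b)] $\cF$ consists of the constants in $[0,1]$, the space $\cX$ is infinite, and $\E\,\tilde L_1(\hat f_n)-\OPT_1\to0$ uniformly over the weakly realizable distributions with labels in $\{0,1\}$.
\end{itemize}
\end{proposition}

Part (a) holds because different costs favor different members of $\cF$. It covers least squares, least absolute deviations and every other empirical risk minimizer over $\cF$. Part (b) says that uniform consistency under weak realizability is incompatible with a finite factor. Such consistency forces the learner to predict the mean, and a small subpopulation that ought to be rejected can pull the mean away from everyone else. A learner with a finite factor must therefore leave the class, and it must aim at something other than the mean.

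\subsection{Predicting with Central Quantiles}

Consider a part of the feature space on which all members of $\cF$ are constant, and let $\nu$ be the law of the label there. The learner can hope to know $\nu$. The benchmark rejector accepts a subpopulation whose labels form a measure $\mu\le\nu$. Since this rejector may be arbitrarily complicated, the learner cannot know $\mu$, and it needs a prediction that is good for every $\mu$ and every $c$.

\begin{definition}[Central quantile rule]
\label{def:rule}
Let $Q$ be the quantile function of $\nu$, and let $U,U'$ be independent and uniform on $[5/16,11/16]$. Using an independent coin, set
\[
T\coloneqq\begin{cases}
Q(U),&\text{with probability }1/3,\\[2pt]
\big(Q(U)+Q(U')\big)/2,&\text{with probability }2/3.
\end{cases}
\]
\end{definition}

\begin{proposition}
\label{prop:rule}
Let $\nu$ be a finitely supported distribution on $\R$. Let $\mu\le\nu$ be a measure of mass $w=1-a>0$, and let $m$ and $v$ be the mean and the variance of $\mu/w$. Then, for every $c>0$,
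\begin{equation}
\label{eq:rule}
ac+w\,\E\big[\big(v+(T-m)^2\big)\wedge c\big]\ \le\ \tfrac53\,(ac+wv).
\end{equation}
\end{proposition}

The quantity $ac+wv$ is the loss of an oracle that knows $\mu$, predicts $m$ on it, and defers the rest. The left side is the loss of $T$ when $\mu$ is deferred as well whenever that is cheaper.

To see why $5/3$ is the right constant, let $\nu$ be uniform on $\{-1,1\}$. Suppose a rule predicts each of $\pm1$ with probability $q$ and predicts $0$ otherwise. If $c$ is large and $\mu=\nu$, its ratio to the oracle is $1+2q$. If $c$ is small and $\mu$ is one of the two atoms, the ratio is $2-q$. The two ratios meet at $q=1/3$, where both equal $5/3$. The content of Proposition~\ref{prop:rule} is that no other distribution is worse.

\section{Learning without Realizability}
\label{sec:learn}

We now pass from one known label distribution to an arbitrary class and an unknown $\cP$. The truncated loss contains a conditional expectation inside a minimum, so it is not the mean of an observable loss. We replace it by a quantity that can be evaluated on each sample.

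\subsection{A Rejector-Free Surrogate}

Fix an integer $n\ge2$, benchmark predictions $\theta_1,\dots,\theta_N\in\R$ and costs $c_1,\dots,c_N>0$. Define the grid
\[
\cT\coloneqq\big\{\theta_j+k\sqrt{c_j}/n:\ 1\le j\le N,\ k\in\mathbb Z,\ |k|\le7n\big\}.
\]
An \textit{action} $A=(q,q_1,\dots,q_N)$ consists of a probability vector $q$ on $\cT$ and vectors $0\le q_j\le q$ such that $q_j(t)=0$ whenever $|t-\theta_j|>2\sqrt{c_j}$. The prediction is drawn from $q$, and $q_j$ is the part of $q$ that is kept in the comparison with benchmark $j$. The surrogate is
\begin{equation}
\label{eq:phi}
\varphi_j(A,y)\coloneqq\max\bigg\{-\frac23,\ \ 1+\sum_tq_j(t)\Big(\frac{(y-t)^2}{c_j}-1\Big)-\frac53\cdot\frac{(y-\theta_j)^2}{c_j}\bigg\}.
\end{equation}

\begin{proposition}
\label{prop:surrogate}
The surrogate has the following properties.
\begin{itemize}
\item[(a)] For every action $A$ and every $y\in\R$, we have $-2/3\le\varphi_j(A,y)\le10$.
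\item[(b)] Draw $t\sim q$, and then $\chi\in\{0,1\}$ with $\PP(\chi=1\mid t)=q_j(t)/q(t)$. For all $y\in\R$ and $r\in\{0,1\}$,
\[
\E\big[r\chi(y-t)^2+(1-r\chi)c_j\big]\le\tfrac53\big[r(y-\theta_j)^2+(1-r)c_j\big]+c_j\,\varphi_j(A,y).
\]
\item[(c)] Let $\pi$ be a probability vector on $\{1,\dots,N\}$. Every solution $A$ of the linear program
\begin{equation}
\label{eq:lp}
\min_A\ \max_{y\in\cT}\ \sum_j\pi_j\varphi_j(A,y)
\end{equation}
satisfies $\sum_j\pi_j\varphi_j(A,y)\le23/n$ for all $y\in\R$.
\end{itemize}
\end{proposition}

By part (a), the surrogate concentrates however heavy the tails of $Y$ are. By part (b), one function controls both decisions of the benchmark rejector, so no union bound over rejectors is needed. Part (c) is a dual form of Proposition~\ref{prop:rule}. It says that any weighted average of the surrogates can be made almost nonpositive before the label is seen.

\subsection{Error Bounds}

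Algorithm~\ref{alg:main} uses half of the data to reduce the functions and costs to a finite list. It then runs exponential weights over this list on the other half. Ties in \eqref{eq:lp} are broken lexicographically, which makes the solution a Borel function of its inputs.

\begin{algorithm}[ht!]
\caption{No-rejection learning for all costs}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input}: class $\cF$, samples $\{(X_i,Y_i)\}_{i=1}^{2n}$.
\State Let $\cC\coloneqq\{2^{-n}(1+1/n)^k:k=0,1,\dots\}\cap[2^{-n},2^n]$. For $f\in\cF$ and $b\in\cC$, define
\[
\mathrm{pat}_{f,b}(x,y)\coloneqq\big(\one\{y-k\sqrt b/n<f(x)\}\big)_{k=-n}^{n}.
\]
\State For each $b\in\cC$, keep one representative $f$ for each value of $(\mathrm{pat}_{f,b}(X_i,Y_i))_{i=n+1}^{2n}$. List the resulting pairs $(f,b)$ as $(f_1,c_1),\dots,(f_N,c_N)$. Set $\eta\coloneqq\sqrt{8\log N/n}\,/11$.
\For{$i=1,\dots,n$}
\State Set $\pi_{i,j}\propto\exp\big(\eta\sum_{l<i}\varphi_{l,j}(X_l,Y_l)\big)$.
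\State For $x\in\cX$, let $A_i(x)$ solve \eqref{eq:lp} with $\theta_j=f_j(x)$ and $\pi=\pi_i$.
\State Let $\varphi_{i,j}(x,y)$ be the corresponding surrogate $\varphi_j(A_i(x),y)$.
\EndFor
\State Let the seed be $\omega=(I,V,V')$, uniform on $\{1,\dots,n\}\times(0,1)^2$.
\State With $A_I(x)=(q,q_1,\dots,q_N)$ and $t$ the $V$-quantile of $q$, set
\[
\hat f(x,\omega)\coloneqq t,\qquad \chi_j(x,\omega)\coloneqq\one\{V'\le q_j(t)/q(t)\}.
\]
\State \textbf{Output}: regressor $\hat f$.
\end{algorithmic}
\end{algorithm}

The algorithm also gives an explicit way to turn a rejector for any $f\in\cF$ into a rejector for $\hat f$. For $c\in[2^{-n},2^n]$, let $b$ be the largest element of $\cC$ with $b\le c$, and let $(f_j,c_j)$ be the listed pair that represents $(f,b)$. Define the \textit{gate}
\[
\chi_{f,c}(x,\omega)\coloneqq\chi_j(x,\omega)\cdot\one\big\{-\sqrt b/n<f(x)-f_j(x)\le\sqrt b/n\big\}.
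\]

\begin{theorem}
\label{thm:upper}
Let $\cF$ have pseudo-dimension at most $d$, where $d\ge1$. Let $\cP$ be any distribution, $n\ge2$ and $\delta\in(0,1)$. Put
\[
\varepsilon_n\coloneqq C\sqrt{\frac{d\log n+\log(1/\delta)}{n}} .
\]
With probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} satisfies, for all $c\in[2^{-n},2^n]$,
\begin{equation}
\label{eq:main}
\tilde L_c(\hat f)\le\tfrac53\,\OPT_c+c\,\varepsilon_n .
\end{equation}
On the same event, for all such $c$, all $f\in\cF$ and all measurable $r$ with $L_c(f,r)\le c$,
\begin{equation}
\label{eq:gate}
L_c(\hat f,\,r\chi_{f,c})\le\tfrac53\,L_c(f,r)+c\,\varepsilon_n .
\end{equation}
\end{theorem}

Since $\tilde L_c\le c$, the choice $\delta=1/n$ shows that Algorithm~\ref{alg:main} has factor $5/3$. The condition $L_c(f,r)\le c$ only excludes pairs that are worse than deferring everything. The additive term depends on neither the rejector nor the size of the labels, and the behavior of $f$ on the rejected region plays no role.

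Randomness at prediction time can be removed at a small cost.

\begin{theorem}
\label{thm:det}
In the setting of Theorem~\ref{thm:upper}, there is a no-rejection learner that takes $\delta$ and $3n$ samples and outputs a deterministic function $\hat f:\cX\to\R$ with the following property. With probability at least $1-\delta$ over the samples and the coins used in training, \eqref{eq:main} holds for all $c\in[2^{-n},2^n]$ with $\varepsilon_n+C\log(n/\delta)/\sqrt n$ in place of $\varepsilon_n$.
\end{theorem}

\subsection{Matching Lower Bounds}

\begin{theorem}
\label{thm:lower}
The following statements hold even if the labels are restricted to $\{-1,1\}$.
\begin{itemize}
\item[(a)] Suppose $\cX$ is infinite and $\cF$ contains the constants $-1,0,1$. Then no no-rejection learner has a factor below $5/3$.
\item[(b)] For the same classes, no learner has a factor below $3/2$, even if it is given the cost $c$.
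\item[(c)] Let $n$ be larger than a universal constant, and let $5\log_2n\le d\le n$. There is a class of pseudo-dimension at most $d$ such that every no-rejection learner has, for some $\cP$ and some $c\in\{n^{-2},2\}$,
\[
\E\,\tilde L_c(\hat f_n)\ge\tfrac53\,\OPT_c+\frac c{10}\sqrt{\frac dn}.
\]
\end{itemize}
\end{theorem}

Thus the optimal factor equals $5/3$ for every class of finite pseudo-dimension that contains these constants on an infinite domain. Affine functions and standard ReLU architectures are examples. By part (c), the additive term in Theorem~\ref{thm:upper} cannot in general be improved by more than $\sqrt{\log n}$. Part (b) applies to every joint training method. It shows that most of the factor is due to the unrestricted rejector in the benchmark, and only a small part to ignorance of the cost.

\section{Learning the Rejector}
\label{sec:rej}

\subsection{Fixed Cost}

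Once the cost is known, one can estimate the conditional risk of $\hat f$ by a calibrator $\hat R$ and use $r_{\hat R}=\one\{\hat R\le c\}$. \citet[Proposition~5(b)]{li2024} show that $L_c(f,r_{\hat R})\le\tilde L_c(f)+\E|\hat R-R|$ for every $f$. Together with \eqref{eq:main}, this gives
\[
L_c(\hat f,r_{\hat R})\le\tfrac53\,\OPT_c+c\,\varepsilon_n+\E\big|\hat R(\hat f,X)-R(\hat f,X)\big|.
\]
The conditional risk may be hard to estimate. The gates offer a second route that has no calibration error and competes with any rejector class chosen after $\hat f$ is frozen.

\begin{proposition}
\label{prop:cost}
Condition on the training data, and suppose the event of Theorem~\ref{thm:upper} holds. Assume that $|Y|\le B$, that $|f|\le B$ for all $f\in\cF$, and that $2^{-n}\le c\le\min\{2^n,B^2\}$. Let $\cG$ be a rejector class of VC dimension $d_{\cG}$. Let $\hat r$ minimize the empirical loss of $(\hat f,\cdot)$ over $\{r\chi_{f,c}:r\in\cG,f\in\cF\}\cup\{0\}$ on $m$ fresh samples with independent seeds. Then, with probability at least $1-\delta$,
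\[
L_c(\hat f,\hat r)\le\frac53\inf_{f\in\cF,\,r\in\cG}L_c(f,r)+c\,\varepsilon_n+CB^2\sqrt{\frac{(d+d_{\cG})\log(nm)+\log(1/\delta)}{m}}.
\]
\end{proposition}

The complexity of $\cG$ and the range of the labels affect only the validation sample of the user who chooses $\cG$. They do not affect the sample needed to train the regressor.

\subsection{Fixed Budget}

Suppose now that at most a fraction $\gamma$ of the samples may be deferred, and that deferral is otherwise free. We let rejectors take values in $[0,1]$, read as acceptance probabilities. The best machine loss of $f$ within the budget is
\[
\Phi_f(\gamma)\coloneqq\inf\big\{\E[r(X)(Y-f(X))^2]:\ \E[1-r(X)]\le\gamma\big\}.
\]

\begin{proposition}
\label{prop:budget}
On the event of Theorem~\ref{thm:upper}, for all $\gamma\in[0,1]$ and all $f\in\cF$ with $\Phi_f(\gamma)\le2^n/n$,
\[
\Phi_{\hat f}\Big(\tfrac53\gamma+\varepsilon_n+\tfrac2n\Big)\le\max\Big\{\tfrac53\,\Phi_f(\gamma),\ 2^{-n}\Big\}.
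\]
\end{proposition}

Up to vanishing terms, whatever a member of $\cF$ achieves at any budget, $\hat f$ achieves with $5/3$ times the deferrals and $5/3$ times the machine loss. The proof applies \eqref{eq:main} at a cost that depends on $\hat f$ itself. This is possible because Theorem~\ref{thm:upper} covers all costs simultaneously.

\section{Conclusion}

Without any assumption on the distribution, a regressor trained in ignorance of the cost and the rejector can stay within a factor $5/3$ of the best regressor-rejector pair, and no smaller factor is possible. The no-rejection strategy thus remains sound without weak realizability, provided that least squares is replaced by a rule that may leave the class. Two questions remain open. For learners that know the cost, we have only placed the optimal factor in $[3/2,5/3]$. We also do not know for which classes a constant factor can be attained in time polynomial in the dimension.

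\appendix

\section{Auxiliary Lemmas}

Besides the minimax theorem and the Azuma--Hoeffding inequality, we use three standard results and one elementary observation.

\begin{lemma}[Exponential weights]
\label{lem:hedge}
Let the numbers $g_{i,j}$, for $i\le n$ and $j\le N$, lie in an interval of length $11$. Let $\pi_{i,j}\propto\exp(\eta\sum_{l<i}g_{l,j})$ with $\eta=\sqrt{8\log N/n}/11$. Then
\[
\max_j\sum_ig_{i,j}\le\sum_i\sum_j\pi_{i,j}g_{i,j}+11\sqrt{n\log N/2}.
\]
\end{lemma}
\begin{proof}
This is Theorem~2.2 of \citet{cesa2006} after rescaling.
\end{proof}

\begin{lemma}[VC bounds]
\label{lem:vc}
Let $\PP_n$ be the empirical measure of $n$ independent samples from $\PP$.
\begin{itemize}
\item[(a)] A class of sets of VC dimension $d$ has at most $(m+1)^d$ traces on $m$ points.
\item[(b)] Suppose a class of sets has at most $\Pi$ traces on any $2n$ points. With probability at least $1-\delta$, all its members satisfy $\PP(A)\le2\PP_n(A)+C\log(4\Pi/\delta)/n$.
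\item[(c)] Suppose a class of functions with values in $[0,M]$ has at most $\Pi$ restrictions to any $n$ points. With probability at least $1-\delta$, all its members satisfy $|\PP g-\PP_ng|\le CM\sqrt{\log(2\Pi/\delta)/n}$.
\end{itemize}
\end{lemma}
\begin{proof}
See Sections~3 and~5.1 of \citet{boucheron2005}.
\end{proof}

\begin{lemma}[Median of means]
\label{lem:mom}
Let $\delta\le1/2$. Given at least $C\log(1/\delta)$ independent copies of a variable with mean $m$ and variance $v<\infty$, the median-of-means estimate $t$ satisfies $(t-m)^2\le2v/3$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
This follows from Theorem~2 of \citet{lugosi2019}.
\end{proof}

\begin{lemma}[Hidden table]
\label{lem:table}
Let $\bar\cP$ be a law of $(Z,S,B,Y)$ under which $B\in\{0,1\}$ is independent of $Z$, and $S$ is uniform on $\{1,\dots,K\}$ and independent of $(Z,B,Y)$. For a table $b\in\{0,1\}^K$, let $\cP_b$ draw $(Z,S)$ as under $\bar\cP$, set $B=b(S)$, and draw $Y$ given $(Z,B)$ as under $\bar\cP$. If the entries of $b$ are independent copies of $B$, then $\E_b[\cP_b^{\otimes(n+1)}]$ and $\bar\cP^{\otimes(n+1)}$ are within $(n+1)^2/K$ in total variation.
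\end{lemma}
\begin{proof}
The values of $S$ have the same law in both experiments. Given that they are distinct, the two experiments coincide. They fail to be distinct with probability at most $(n+1)^2/K$.
\end{proof}

In the applications, the feature is $X=(Z,S)$ and the flag $B$ is not observed. The first $n$ draws are the training set and the last is the test point. When $Z$ is absent, we identify $\{1,\dots,K\}$ with $K$ distinct points of $\cX$.

\section{Proofs of Section \ref{sec:rule}}

\subsection{Proof of Proposition \ref{prop:fail}}
\begin{proof}
Part (a): fix $K\ge2$. Let $(X,Y)=(K,K)$ with probability $1/K$, and $(X,Y)=(1,0)$ otherwise. The slopes $0$ and $1$ show that $\OPT_1\le1/K$ and $\OPT_{K^2}\le1$. A slope $\theta\ge1/2$ has $\tilde L_1\ge1/8$, and a slope $\theta<1/2$ has $\tilde L_{K^2}\ge K/4$. One of these two cases has probability at least $1/2$ for infinitely many $n$. Hence any factor is at least $K/16$, and $K$ is arbitrary.

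Part (b): fix $a\in(0,1/2)$. Apply Lemma~\ref{lem:table} without $Z$, with $K=n^4$ and $Y=B\sim\mathrm{Bernoulli}(a)$. The law $\bar\cP$ is weakly realizable, and a prediction $t$ has excess truncated loss $(t-a)^2\wedge(1-a+a^2)$ at cost $1$. So the hypothesis gives $\PP(|\hat f_n-a|>a/2)\to0$ at the test point under $\bar\cP$. By the lemma, the same holds under $\cP_b$ on average over $b$.

Now take $c=a^2/4$. A prediction within $a/2$ of $a$ has squared error at least $c$ on both labels, so $\E_b\E\,\tilde L_c(\hat f_n)\ge c(1-o(1))$. Under $\cP_b$ the label is a function of the feature, so the constant $0$ gives $\E_b\OPT_c\le ac$. Hence any factor is at least $1/a$, and $a$ is arbitrary.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rule}}
\begin{proof}
The left side of \eqref{eq:rule} is at most $c$, so we may assume $a<3/5$. Let $\rho=d\mu/d\nu\in[0,1]$, and define
\[
M(s)\coloneqq\frac1w\int_0^s\rho(Q(u))\,du,\qquad s\in[0,1].
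\]
This is a distribution function, and $Q$ maps the corresponding law to $\mu/w$. It is $(1/w)$-Lipschitz and satisfies
\begin{equation}
\label{eq:M}
s-a\le wM(s)\le s,\qquad\text{equivalently}\qquad 1-s-a\le w(1-M(s))\le1-s.
\end{equation}
The reflection $y\mapsto-y$ reflects the law of $T$ and replaces $M(s)$ by $1-M(1-s)$. We may therefore assume $M(1/2)\le1/2$. Set
\begin{gather*}
u_1\coloneqq\max\{a,5/16\},\qquad u_2\coloneqq11/16,\qquad\ell\coloneqq u_2-u_1,\qquad p\coloneqq8\ell/3\in(0,1],\\
D\coloneqq3-5a,\qquad\kappa\coloneqq2/D,\qquad\beta\coloneqq1+\kappa=5w/D,\qquad\lambda\coloneqq p/(1+2p).
\end{gather*}
If $a\le5/16$, then $p=1$. If $a>5/16$, then
\begin{equation}
\label{eq:wp}
w=(5+6p)/16,\qquad D=(30p-7)/16.
\end{equation}
Let $E$ be the event that the quantile levels used by $T$ (one or two, according to the coin) all lie in $[u_1,u_2]$.

\medskip\noindent\textit{Step 1: reduction to a variance bound.}
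We have
\[
\PP(E)=\frac{p(1+2p)}3\ge\frac D{3w}.
\]
For $a\le5/16$ this holds because $D=3w-2a$. For $a>5/16$ it follows from \eqref{eq:wp} and the identity
\[
p(1+2p)(5+6p)-(30p-7)=(2p-1)^2(3p+7).
\]
We will prove that
\begin{equation}
\label{eq:var}
\E[(T-m)^2\mid E]\le\kappa v.
\end{equation}
This suffices. Indeed, put $\vartheta\coloneqq D/(3w\PP(E))\le1$, and use $\xi\wedge c\le\vartheta\one_E\,\xi+(1-\vartheta\one_E)c$ with $\xi=v+(T-m)^2$. The left side of \eqref{eq:rule} is then at most
\[
ac+\frac D3\,\beta v+\Big(w-\frac D3\Big)c=\frac53(ac+wv).
\]

\medskip\noindent\textit{Step 2: reduction to two quantile levels.}
Write $Q(u)=y_0+\sum_k\Delta_k\one\{u>s_k\}$ with $\Delta_k>0$. Let $G$ be the uniform distribution function on $[u_1,u_2]$, and let $m_G$ and $v_G$ be the mean and the variance of $Q$ under $G$. Given $E$, the variable $T$ is a single draw from this law with probability $1/(1+2p)$, and the average of two independent draws otherwise. Hence
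\[
\E[(T-m)^2\mid E]=(m_G-m)^2+(1-\lambda)v_G.
\]
Moreover,
\[
m_G-m=\sum_k\Delta_k\big(M(s_k)-G(s_k)\big),\qquad
v=\sum_{k,l}\Delta_k\Delta_l\,M(s_k\wedge s_l)\big(1-M(s_k\vee s_l)\big),
\]
and $v_G$ is given by the last formula with $G$ in place of $M$. Both sides of \eqref{eq:var} are thus quadratic forms in the positive numbers $\Delta_k$, and it is enough to compare their coefficients.

Fix $s\le s'$, and write
\[
x=M(s),\qquad z=1-M(s'),\qquad g=G(s),\qquad h=1-G(s').
\]
We need
\begin{equation}
\label{eq:kernel}
(x-g)(h-z)+(1-\lambda)gh\le\kappa xz.
\end{equation}
This reads $xh+gz-\lambda gh\le\beta xz$. Multiplying by $\beta$ shows that it is equivalent to
\begin{equation}
\label{eq:product}
(\beta x-g)(\beta z-h)\ge(1-\beta\lambda)\,gh.
\end{equation}

\medskip\noindent\textit{Step 3: the case $a\le3/10$.}
Here $u_1=5/16$ and $\lambda=1/3$. For $u_1<u<u'\le u_2$, the Lipschitz property and the bound $wM(u)\ge u-u_1$ give
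\[
wM(u')\le wM(u)+(u'-u)\le wM(u)\,\frac{u'-u_1}{u-u_1}.
\]
So $M/G$ is nonincreasing on $(u_1,u_2]$, and it follows that $M\ge M(u_2)G$ on $[0,1]$. By \eqref{eq:M}, $\beta M(u_2)\ge(55/16-5a)/(3-5a)\ge1$. Thus $\beta x\ge g$. The same argument applied to $1-M(1-\cdot)$ gives $\beta z\ge h$. This proves \eqref{eq:product} when $gh=0$.

If $gh>0$, then $u_1<s\le s'<u_2$, and \eqref{eq:product} reads $(\beta x/g-1)(\beta z/h-1)\ge1-\beta\lambda$. Both factors are nonnegative, and the first does not increase when $s$ is raised to $s'$. It therefore suffices to treat $s=s'$, where \eqref{eq:kernel} becomes
\[
(x-g)^2+\tfrac23\,g(1-g)\le\kappa\,x(1-x).
\]
Put $t=2g-1\in[-1,1]$, so that $2s-1=3t/8$. By \eqref{eq:M}, the number $\zeta\coloneqq w(2x-1)$ equals $3t/8+e$ for some $|e|\le a$. After multiplication by $4wD$, the last inequality becomes
\[
\tfrac13wDt^2-2Dt\zeta+5\zeta^2\le\tfrac{10}3aw,
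\]
that is,
\[
\Big(-\frac{35}{64}+\frac{13}{12}a+\frac53a^2\Big)t^2+\Big(10a-\frac94\Big)te+5e^2\le\frac{10}3a(1-a).
\]
The coefficient of $t^2$ is negative for $0\le a\le3/10$. The other two terms sum to at most $a(|10a-9/4|+5a)$. The expression $|10a-9/4|+5a$ is convex in $a$ and equals $9/4$ at both $a=0$ and $a=3/10$. Since $9/4<7/3\le\frac{10}3(1-a)$, the inequality holds.

\medskip\noindent\textit{Step 4: the case $3/10<a<3/5$.}
Let $\sigma\coloneqq\min\{\ell/w,1/2\}$. We establish three facts.

First, $x\ge\sigma g$ and $z\ge\sigma h$. Indeed, $wx\ge(s-a)_+\ge\ell g$ because $u_1\ge a$. If $s'\le1/2$, then $z\ge1-M(1/2)\ge1/2\ge\sigma h$. If $s'>1/2$, the Lipschitz property gives
\[
wz\ge w/2-(s'-1/2)=1-a/2-s'\ge u_2-s',
\]
so $wz\ge(u_2-s')_+\ge\ell h$.

Second, $x\ge g$ or $z\ge h$. Otherwise $g,h>0$, so $u_1<s\le s'<u_2$, and $G-M$ is positive at $s$ and negative at $s'$. This is impossible, because $G$ has slope $1/\ell\ge1/w$ on $[u_1,u_2]$, so that $G-M$ is nondecreasing there.

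Third, $\beta\sigma\ge1$ and $\kappa\sigma\ge1-\lambda$. Note that $\kappa\ge4/3$, so $\beta/2\ge1$. If $a\le5/16$, then $\ell/w\ge15/28$. In that case $\sigma=1/2$ and $1-\lambda=2/3$, and both claims hold. If $a>5/16$, then $\beta\ell/w=(55/16-5a)/(3-5a)\ge1$, which gives the first claim. By \eqref{eq:wp} and $p\le1$, we have $\kappa\ge32/(23p)$ and $\ell/w=6p/(5+6p)$. Therefore
\[
\kappa\sigma\ge\min\Big\{\frac{192}{23(5+6p)},\ \frac{16}{23p}\Big\}\ge\frac{1+p}{1+2p}=1-\lambda.
\]
The last inequality uses $23(5+6p)(1+p)\le115+391p\le192(1+2p)$ and $23p(1+p)\le46p\le16(1+2p)$.

Now suppose $x\ge g$; the case $z\ge h$ is symmetric. Then $\beta x-g\ge\kappa g$ and $\beta z-h\ge(\beta\sigma-1)h\ge0$. Hence
\[
(\beta x-g)(\beta z-h)\ge(\beta\kappa\sigma-\kappa)gh\ge\big(\beta(1-\lambda)-\kappa\big)gh=(1-\beta\lambda)gh.
\]
This is \eqref{eq:product}, and the proof is complete.
\end{proof}

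\section{Proofs of Section \ref{sec:learn}}

\subsection{Proof of Proposition \ref{prop:surrogate}}
\begin{proof}
For a fixed $j$, use the coordinates $e=(y-\theta_j)/\sqrt{c_j}$ and $\tau=(t-\theta_j)/\sqrt{c_j}$. Write $|q_j|=\sum_tq_j(t)\le1$. The second entry of the maximum in \eqref{eq:phi} is
\[
\psi_j=1-|q_j|+\sum_tq_j(t)(e-\tau)^2-\tfrac53e^2 .
\]

Part (a): since $|\tau|\le2$ on the support of $q_j$, we have $\psi_j\le(|e|+2)^2-\frac53e^2$. This bound is at most $10$, and it is at most $-2/3$ when $|e|\ge7$. For later use, note also that $|\partial\psi_j/\partial e|\le\frac{10}3|e|+4$. So $\varphi_j$ equals $-2/3$ for $|e|\ge7$ and is $28$-Lipschitz in $e$. These facts hold for any finitely supported $q$ and $q_j$ that obey the constraints, whether or not the support lies in $\cT$.

Part (b): the left side minus the first term on the right equals $-\frac23c_j$ if $r=0$, and $c_j\psi_j$ if $r=1$.

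Part (c): fix a distribution $\nu$ on $\cT$, and let $q$ be the law of $T$ in Definition~\ref{def:rule}. We first show that for each $j$ there is $q_j\le q$, supported on $|\tau|\le2$, with $\E_\nu\varphi_j\le0$. We have
\[
\E_\nu\varphi_j=\max_{\rho:\cT\to[0,1]}\Psi(q_j,\rho),\qquad
\Psi(q_j,\rho)\coloneqq\E_\nu\big[\rho\,\psi_j-\tfrac23(1-\rho)\big].
\]
The function $\Psi$ is affine in each argument, and both arguments range over polytopes. By the minimax theorem, it suffices to find for each $\rho$ some $q_j$ with $\Psi(q_j,\rho)\le0$.

If $\mu\coloneqq\rho\nu$ is zero, then $\Psi=-2/3$. Otherwise, in the notation of Proposition~\ref{prop:rule} and with $c=c_j$,
\[
c\,\Psi=ac+w\Big[c+\sum_tq_j(t)\big(v+(t-m)^2-c\big)\Big]-\frac53\Big[ac+w\big(v+(m-\theta_j)^2\big)\Big].
\]
If $v+(m-\theta_j)^2>c$, take $q_j=0$, which gives $c\Psi\le c-\frac53c<0$. If not, take $q_j(t)=q(t)\one\{v+(t-m)^2\le c\}$. On its support, $|t-\theta_j|\le|t-m|+|m-\theta_j|\le2\sqrt c$, as required. The first bracket then equals $\E[(v+(T-m)^2)\wedge c]$, and Proposition~\ref{prop:rule} gives $\Psi\le0$.

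Next, push $q$ and all the $q_j$ forward under the map that sends a real number to its nearest point of $\cT$, with ties broken downward. In the coordinates of benchmark $j$, the grid contains all multiples of $1/n$ in $[-7,7]$. So a point with $|\tau|\le2$ moves by at most $1/(2n)$ and stays in $|\tau|\le2$. The result is therefore an action $A$. For $|e|\le7$, each $(e-\tau)^2$ changes by at most $9/n$, and for $|e|>7$ the surrogate does not change. Thus $\sum_j\pi_j\E_\nu\varphi_j(A,\cdot)\le9/n$.

This expression is convex and continuous in $A$ and linear in $\nu$, and $\nu$ was arbitrary. By the minimax theorem again, the value of \eqref{eq:lp} is at most $9/n$. Finally, let $y\in\R$, and let $y'$ be its nearest grid point, with coordinate $e'$. For each $j$, either $|e|\le7$ and $|e'-e|\le1/(2n)$, or $|e|>7$ and $|e'|\ge7$. In both cases $\varphi_j(A,y)\le\varphi_j(A,y')+14/n$, which proves the claim.
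\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
\textit{Step 1: the list.}
Since $(1+1/n)^n\ge2$, we have $|\cC|\le2n^2+1$. For a fixed $b$, the values of $\mathrm{pat}_{f,b}$ on $m$ samples are determined by the trace of the subgraph of $f$ on $m(2n+1)$ points. By Lemma~\ref{lem:vc}(a), there are at most $(m(2n+1)+1)^d$ possibilities. Hence $\log N\le Cd\log n$.

For the same reason, the sets $\{\mathrm{pat}_{f,b}\ne\mathrm{pat}_{f',b}\}$, with $f,f'\in\cF$ and $b\in\cC$, have at most $n^{Cd}$ traces on $2n$ points. If $f_j$ represents $f$ at scale $b$, the corresponding set contains none of the last $n$ samples. By Lemma~\ref{lem:vc}(b), with probability at least $1-\delta/2$, all $f$ and $b$ satisfy
\begin{equation}
\label{eq:net}
\cP\big(\mathrm{pat}_{f,b}\ne\mathrm{pat}_{f_j,b}\big)\le\varepsilon'\coloneqq\min\Big\{1,\ C\,\frac{d\log n+\log(1/\delta)}n\Big\}.
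\end{equation}

\medskip\noindent\textit{Step 2: the guarantee for listed pairs.}
Condition on the last $n$ samples, so that the list is fixed. Lemma~\ref{lem:hedge} and parts (a) and (c) of Proposition~\ref{prop:surrogate} give, for every $j$,
\[
\sum_{i=1}^n\varphi_{i,j}(X_i,Y_i)\le23+11\sqrt{n\log N/2}.
\]
The function $\varphi_{i,j}$ is determined by samples $1,\dots,i-1$. By the Azuma--Hoeffding inequality and a union bound, with probability at least $1-\delta/2$, every $j$ satisfies
\[
\frac1n\sum_{i=1}^n\int\varphi_{i,j}\,d\cP\le\varepsilon''\coloneqq\frac{23}n+16\sqrt{\frac{\log(2N/\delta)}n}.
\]
Apply Proposition~\ref{prop:surrogate}(b) to the action $A_i(x)$, average over $i$, and integrate over $\cP$. On this event we obtain, for all $j$ and all measurable rejectors $r'$,
\begin{equation}
\label{eq:listed}
L_{c_j}(\hat f,r'\chi_j)\le\tfrac53L_{c_j}(f_j,r')+c_j\varepsilon''.
\end{equation}

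\medskip\noindent\textit{Step 3: all functions and all costs.}
Fix $f$, $c$ and $r$ with $L_c(f,r)\le c$. Let $b=c_j$ and $f_j$ be as in the definition of the gate, so that $b\le c\le(1+1/n)b$. Set
\[
r'\coloneqq r\cdot\one\{-\sqrt b/n<f-f_j\le\sqrt b/n\},
\]
so that $r'\chi_j=r\chi_{f,c}$. We compare the losses of $(f_j,r')$ and $(f,r)$ at cost $b$ at each point $(x,y)$.
\begin{itemize}
\item If $r=0$, both losses equal $b$.
\item If $r'=1$, then $(y-f_j)^2\le(1+\frac1n)(y-f)^2+(1+n)(f-f_j)^2\le(1+\frac1n)(y-f)^2+\frac{2b}n$.
\item If $r=1$, $r'=0$ and $|y-f|\ge\sqrt b$, the loss $b$ of $(f_j,r')$ is at most $(y-f)^2$.
\item If $r=1$, $r'=0$ and $|y-f|<\sqrt b$, consider $n(y-f)/\sqrt b\in(-n,n)$ and $n(y-f_j)/\sqrt b$. These numbers differ by at least $1$. So there is an integer $k\in[-n,n]$ such that exactly one of them is less than $k$, and the two patterns differ at $(x,y)$.
\end{itemize}
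By \eqref{eq:net}, the last case has probability at most $\varepsilon'$. Hence
\[
L_b(f_j,r')\le\Big(1+\frac1n\Big)L_b(f,r)+\frac{2b}n+b\varepsilon'\le L_c(f,r)+c\Big(\frac3n+\varepsilon'\Big).
\]
Raising the cost from $b$ to $c$ increases any loss by at most $c/n$. With \eqref{eq:listed}, we conclude that
\[
L_c(\hat f,r\chi_{f,c})\le\tfrac53L_c(f,r)+c\Big(\frac6n+\frac53\varepsilon'+\varepsilon''\Big).
\]
Since $\varepsilon'\le\sqrt{\varepsilon'}$, this proves \eqref{eq:gate}. To obtain \eqref{eq:main}, take $r=\one\{R(f,\cdot)\le c\}$, for which $L_c(f,r)=\tilde L_c(f)\le c$. Then bound the left side from below by $\tilde L_c(\hat f)$, and take the infimum over $f$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:det}}
\begin{proof}
Set aside $n$ samples. Let $H$ be the set of features that occur at least $k\coloneqq\lceil C\log(4n/\delta)\rceil$ times among them. We use four events, each of probability at least $1-\delta/4$.

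\textit{Frequent features.} For $x\in H$, let $\hat f(x)$ be the median-of-means estimate from the labels observed at $x$. Apply Lemma~\ref{lem:mom} conditionally on the features, with a union bound over $H$. On the first event, $R(\hat f,x)\le\frac53\mathrm{Var}(Y\mid X=x)$ at every $x\in H$ where $Y$ has a finite conditional second moment. At the other points of $H$, every prediction has infinite risk. Thus
\begin{equation}
\label{eq:heavy}
R(\hat f,x)\wedge c\le\tfrac53\big(R(f,x)\wedge c\big)\qquad\text{for all }x\in H,\ f\in\cF,\ c>0.
\end{equation}

\textit{Small cells.} Order $\cX$ lexicographically. Partition $\cX\setminus H$ into the other observed features, as singletons, and the open intervals into which the observed features cut $\cX$. Each cell is an order interval that contains fewer than $k$ of the $n$ samples, and order intervals have VC dimension at most $2$. By Lemma~\ref{lem:vc}(b), on the second event every cell has probability at most $\zeta\coloneqq C\log(n/\delta)/n$.

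\textit{A randomized regressor outside $H$.} Add a dummy feature $x_0$, and set $f(x_0)=0$ for all $f\in\cF$. This does not change the pseudo-dimension. Among the remaining $2n$ samples, replace each one whose feature is in $H$ by $(x_0,0)$, and run Algorithm~\ref{alg:main} to obtain $h(x,\omega)$. Write $J_c(f)\coloneqq\E[\one\{X\notin H\}(R(f,X)\wedge c)]$. Theorem~\ref{thm:upper}, applied to the modified distribution, shows that on the third event
\begin{equation}
\label{eq:light}
J_c(h)\le\tfrac53J_c(f)+c\,\varepsilon_n\qquad\text{for all }f\in\cF,\ c\in[2^{-n},2^n].
\end{equation}

\textit{Fixing the seeds.} Draw an independent seed $\omega_\Gamma$ for each cell $\Gamma$, and set $\hat f(x)=h(x,\omega_\Gamma)$ for $x\in\Gamma$. Then $J_c(\hat f)$ has mean $J_c(h)$. It is a sum of independent terms with ranges $[0,c\,\PP(X\in\Gamma)]$, and $\sum_\Gamma\PP(X\in\Gamma)^2\le\zeta$. By Hoeffding's inequality, on the fourth event
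\[
J_c(\hat f)\le J_c(h)+c\sqrt{\zeta\log(4|\cC|/\delta)/2}\qquad\text{for all }c\in\cC.
\]
The map $c\mapsto J_c$ is nondecreasing and $1$-Lipschitz, so this extends to all $c\in[2^{-n},2^n]$ with an extra term $c/n$. Combining it with \eqref{eq:heavy} and \eqref{eq:light} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
We begin with a construction common to all parts. Let $X=(Z,S)$ as in Lemma~\ref{lem:table}, with $K=n^4$. Let $f\in\cF$ be a function of $Z$ with values in $\{-1,1\}$. Fix $\eta\in[0,1/2)$ and $\tau\in(0,1/4]$, and let
\[
\PP(B=1)=w\coloneqq\frac{1/2+\eta-\tau}{1-\tau}.
\]
If $B=1$, set $Y=f(Z)$. If $B=0$, set $Y=f(Z)$ with probability $\tau$, and $Y=-f(Z)$ otherwise. Call this law $\bar\cP_{f,\eta}$. Under it, $Y=f(Z)$ with probability $1/2+\eta$, independently of $X$. Let $q_f$ be the probability that $|\hat f_n-f|<\sqrt\tau$ at the test point, when all data come from $\bar\cP_{f,\eta}$.

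Consider the corresponding laws $\cP_b$ at cost $\tau$. Where $b(S)=0$, the conditional variance is $4\tau(1-\tau)\ge\tau$, so every prediction has truncated risk $\tau$. Where $b(S)=1$, the function $f$ has risk $0$, and a prediction has risk below $\tau$ only if it is within $\sqrt\tau$ of $f$. Under $\bar\cP_{f,\eta}$, the flag of the test point is independent of its feature and of the training set. Averaging over $b$ and applying Lemma~\ref{lem:table} gives, for every $\alpha\ge0$,
\begin{equation}
\label{eq:small}
\sup_{\cP}\frac{\E\,\tilde L_\tau(\hat f_n)-\alpha\OPT_\tau}{\tau}\ \ge\ 1-wq_f-\alpha(1-w)-\frac{(n+1)^2}{n^4}.
\end{equation}

Next let $\cP_0$ have the same law of $X$, with $Y$ uniform on $\{-1,1\}$ and independent of $X$. Let $q_0$ be the probability under $\cP_0$ that $\hat f_n$ is at distance less than $\sqrt\tau$ from $\{-1,1\}$ at the test point. A prediction $t$ has conditional risk $1+t^2$. So if $0\in\cF$, then under $\cP_0$
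\begin{equation}
\label{eq:large}
\OPT_2=1,\qquad\E\,\tilde L_2(\hat f_n)\ge1+(1-\sqrt\tau)^2q_0.
\end{equation}

Parts (a) and (b): omit $Z$, and take $\eta=0$ and $f\equiv\pm1$. For both signs, the observed data have law $\cP_0$. Hence $q_{+1}+q_{-1}=q_0$, and for each $n$ one of the signs has $q_f\le q_0/2$. Suppose a no-rejection learner has factor $\alpha$. Then \eqref{eq:large} gives $\limsup_nq_0\le(\alpha-1)/(1-\sqrt\tau)^2$, and \eqref{eq:small} gives
\[
1-\frac{w(\alpha-1)}{2(1-\sqrt\tau)^2}\le\alpha(1-w).
\]
As $\tau\to0$ we have $w\to1/2$, so $1-(\alpha-1)/4\le\alpha/2$. This means $\alpha\ge5/3$. If the learner is given the cost, \eqref{eq:small} still applies to its run with cost $\tau$, and one sign has $q_f\le1/2$. Then $1-w/2\le\alpha(1-w)$, and letting $\tau\to0$ gives $\alpha\ge3/2$.

Part (c): let $N=2^d-1\ge n^4$ and $\cX=\{-1,1\}^N\times\{1,\dots,K\}$, and let $Z$ be uniform. Let $\cF$ consist of $0$ and the coordinates $z_1,\dots,z_N$. It has $2^d$ members, so its pseudo-dimension is at most $d$. Take
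\[
\tau=n^{-2},\qquad\eta=\sqrt{\frac{\log N}{8n}}\in\Big[\frac14\sqrt{\frac dn},\ \frac12\Big).
\]
Let $\varepsilon$ be the supremum of $(\E\,\tilde L_c(\hat f_n)-\frac53\OPT_c)/c$ over $c\in\{\tau,2\}$ and over all $\cP$ with labels in $\{-1,1\}$. A distribution with $Y=Z_1$ shows that $\varepsilon\ge0$. By \eqref{eq:large},
\begin{equation}
\label{eq:q0}
q_0\le2/3+2\varepsilon+2/n.
\end{equation}

Given the training set, let $u_\pm(x)$ be the probability, over the learner's coins and the seed, that the prediction at $x$ is at distance less than $\sqrt\tau$ from $\pm1$. Define the statistics
\[
W_0\coloneqq\E_X[u_++u_-]\in[0,1],\qquad W_j\coloneqq\E_X[(u_+-u_-)Z_j],\quad 1\le j\le N.
\]
Bessel's inequality gives $\sum_{j=1}^NW_j^2\le1$. Let $\E_0$ denote expectation over a training set from $\cP_0$. The likelihood ratio of a training set from $\bar\cP_{z_j,\eta}$ is $\Lambda_j=\prod_{i=1}^n(1+2\eta Y_iZ_{ij})$. Therefore
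\[
q_0=\E_0W_0,\qquad q_{z_j}=\tfrac12\,\E_0[\Lambda_j(W_0+W_j)].
\]
We have $\E_0\Lambda_j=1$, $\E_0\Lambda_j\Lambda_k=1$ for $j\ne k$, and $\E_0\Lambda_j^2=(1+4\eta^2)^n\le N^{1/2}$. In particular, the average of the $\Lambda_j$ has variance at most $N^{-1/2}$. By the Cauchy--Schwarz inequality,
\[
\frac1N\sum_j\E_0[\Lambda_jW_0]\le q_0+N^{-1/4},\qquad
\frac1N\sum_j\E_0[\Lambda_jW_j]\le\frac1N\Big(\sum_j\E_0\Lambda_j^2\Big)^{1/2}\le N^{-1/4}.
\]
Together with \eqref{eq:q0} and $N^{-1/4}\le1/n$, this shows that some $j$ has $q_{z_j}\le1/3+\varepsilon+2/n$.

Insert this into \eqref{eq:small} with $\alpha=5/3$, and use $1/2+\eta-\tau\le w\le1$. We obtain
\[
\varepsilon\ge\tfrac43w-\tfrac23-\varepsilon-\frac Cn\ge\tfrac43\eta-\varepsilon-\frac Cn.
\]
For large $n$, it follows that $\varepsilon\ge\eta/2\ge\frac18\sqrt{d/n}$, which proves the claim.
\end{proof}

\section{Proofs of Section \ref{sec:rej}}

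\subsection{Proof of Proposition \ref{prop:cost}}
\begin{proof}
A gate is determined by an index $j\le N$ and by the comparisons of $f$ with the two fixed functions $f_j\pm\sqrt b/n$. By Lemma~\ref{lem:vc}(a), the candidate rejectors have at most $1+N(2m+1)^d(m+1)^{d_{\cG}}$ restrictions to $m$ points $(x,\omega)$.

When a candidate accepts, we have $\chi_j=1$, and hence $|\hat f-f_j|\le2\sqrt b\le2B$. So all the losses lie in $[0,16B^2]$. By Lemma~\ref{lem:vc}(c) and $\log N\le Cd\log n$, the loss of $\hat r$ exceeds the best candidate loss by at most the last term of the stated bound.

It remains to bound the best candidate loss. Consider any $(f,r)\in\cF\times\cG$. If $L_c(f,r)\le c$, apply \eqref{eq:gate} to the candidate $r\chi_{f,c}$. Otherwise, the candidate $0$ has loss $c<L_c(f,r)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:budget}}
\begin{proof}
Write $V=\Phi_f(\gamma)$ and $\gamma'=\frac53\gamma+\varepsilon_n+\frac2n$. If $\gamma'\ge1$, the left side is zero, so assume $\gamma'<1$. Let $\Xi$ be the conditional risk of $\hat f$ at a random $(X,\omega)$. For every $c$ we have $\tilde L_c(f)\le V+\gamma c$. Hence \eqref{eq:main} gives
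\begin{equation}
\label{eq:lagr}
\E[\Xi\wedge c]\le\tfrac53V+(\gamma'-2/n)\,c\qquad\text{for all }c\in[2^{-n},2^n].
\end{equation}
Taking $c=2^n$ and using $V\le2^n/n$ shows that $\PP(\Xi\ge2^n)<\gamma'$. Let $c^*$ be the smallest nonnegative number with $\PP(\Xi>c^*)\le\gamma'$. Then $c^*\le2^n$ and $\PP(\Xi\ge c^*)\ge\gamma'$.

Defer when $\Xi>c^*$, accept when $\Xi<c^*$, and randomize on $\{\Xi=c^*\}$ so that the deferral rate is exactly $\gamma'$. The machine loss of this rejector is $\E[\Xi\wedge c^*]-\gamma'c^*$. If $c^*\ge2^{-n}$, it is at most $\frac53V$ by \eqref{eq:lagr}. Otherwise it is at most $c^*<2^{-n}$.
\end{proof}

\end{document}
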